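# RECONSTRUCTION VIA EIGENVALUE OPTIMIZATION: SHARP ERROR BOUNDS FOR THE FISHER PROGRAM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noll showed that minimizing Fisher information under finitely many linear measurements is dual to an eigenvalue optimization problem, the minimizer being the square of the optimal eigenfunction. We extend this theorem to approximate dual solutions. We work on a bounded Lipschitz domain in $\mathbb R^n$ with a fixed normalization, and assume a feasible function with a given positive lower bound and a given bound on its Fisher information. The $W^{1,1}$ error is then estimated in terms of the duality gap $\delta$, uniformly over all finite or countable families of bounded weight functions. For $n\le2$ it is $O(\delta^{1/2})$. For $n\ge3$ the squared eigenfunction need not converge to the minimizer, but after one line search on the multiplier the error is $O(|\log\delta|^{-2/(n-2)})$. Both orders are sharp. Under standard regularity assumptions and a bound on the dual potentials, we deduce finite element estimates that are uniform in the number of measurements.

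**Key words.** Fisher information, eigenvalue optimization, duality gap, error bounds, image restoration, finite elements

**AMS subject classifications.** Primary, 49N15; Secondary, 90C25, 65N25

## 1. Introduction.

This paper concerns the recovery of a nonnegative function from linear measurements by the principle of minimum Fisher information. We ask what accuracy can be guaranteed when the dual problem is solved only approximately.

Let $\Omega\subset\mathbb R^n$ be a bounded connected Lipschitz domain, and let $a_0,\dots,a_m\in L^\infty(\Omega)$ with $\int_\Omega a_0\,dx\ne0$. Put $Au=(\int_\Omega a_ku\,dx)_{k=1}^m$ and $A^t\lambda=\sum_{k=1}^m\lambda_ka_k$. The data are represented by a closed convex set $K\subset\mathbb R^m$. We admit $m=\infty$, in which case $\mathbb R^m$ has the product topology and multipliers $\lambda$ have finite support. The *Fisher program* is

$$
(\mathrm P)\qquad \text{minimize }\ \mathcal J(u)=\int_\Omega|\nabla\sqrt u|^2dx\quad\text{subject to}\quad \int_\Omega a_0u\,dx=1,\quad Au\in K .
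$$

Here $\mathcal J(u)=+\infty$ unless $u\ge0$ and $\sqrt u\in W^{1,2}(\Omega)$, so that $4\mathcal J$ is the Fisher information. We write $p$ for the value of (P). With $\sigma(\lambda)=\inf_{y\in K}\lambda\cdot y$, the dual program is

$$
(\mathrm D)\qquad
\begin{array}{ll}
\text{maximize}&\mu+\sigma(\lambda)\\
\text{subject to}&\Delta v+Wv=0\ \text{ on }\Omega,\quad W=\mu a_0+A^t\lambda,\\
&\partial v/\partial n_\Omega=0\ \text{ on }\partial\Omega,\quad v\ge0,\quad \int_\Omega a_0v^2dx=1,
\end{array}
$$

the Neumann problem being understood weakly in $W^{1,2}(\Omega)$. The *gap* of a feasible triple $(\lambda,\mu,v)$ is $p-\mu-\sigma(\lambda)$. If $a_0\equiv1$, then $\mu$ is the lowest eigenvalue of $-\Delta-A^t\lambda$, and (D) is a concave problem in $\lambda$ alone.

*Example 1.1* (image restoration). Let $n=2$, $a_0\equiv1$, and $a_k(x)=q(x_k-x)$, where $q$ is a blurring mask and the $x_k$ are pixel positions. The set $K$ is a ball around the recorded image. Here $m$ is very large, neighboring weights are nearly dependent, and $q$ may be discontinuous. An error bound is useful only if its constant is insensitive to these features. $\square$

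The one-dimensional Fisher program was analyzed and solved numerically in [4, 3]. Noll [14, Thms. 3.4, 3.5] obtained the dual (D), up to a scaling of the multipliers, in all dimensions. He proved the *return formula* $\bar u=v^2$, which gives the solution $\bar u$ of (P) from an exact solution of (D). In his theorems $K$ is a ball or a point, the domain is smooth, and a Slater condition holds. The weights are finite in number, smooth, and linearly independent on every set of positive measure. For a fixed such program he also obtained the rate $O(h^s)$ for finite elements of degree $s$ [14, Thm. 4.2].

The same duality appears in density functional theory, going back to Lieb [13]. Garrigue [6] and Ehrlacher and Nenna [5] study its moment-constrained version for many particles and nonsmooth weights, including existence, duality, and convergence as the weights are refined. The dual coercivity bound in [6] degenerates under refinement, as is pointed out there. That duality gaps control Bregman-type distances is a general principle; see [2] for a recent account. For (P) this distance is the relative Fisher information, and converting it into a norm requires a Poincaré or log-Sobolev constant for the computed density, as in the analysis of score matching in [12]. I am not aware of an earlier bound for the return formula that is uniform in the weights.

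Our aim is to find the optimal bound of this kind. The only hypothesis is the following, where $\eta,M>0$ are given:

$$
(\mathrm{CQ})\qquad\text{some feasible }\hat u\text{ satisfies }\hat u\ge\eta\text{ and }\mathcal J(\hat u)\le M .
$$

For $0<\delta<1$ let

$$
\omega_n(\delta)=\begin{cases}\delta^{1/2},&n\le2,\\ (\log\frac1\delta)^{-2/(n-2)},&n\ge3,\end{cases}
\qquad\text{and put}\qquad \beta=\max\Big\{0,\frac12-\frac1n\Big\}.
$$

Theorem 3.4, the main result, gives two estimates for a dual feasible triple with gap at most $\delta$. First,

$$
\|v^2-\bar u\|_{W^{1,1}}\le\exp\big(C(1+\|W\|_\infty)^\beta\big)\,\delta^{1/2}\tag{1.1}
$$

whenever the right-hand side is at most $1$. For $n\le2$ this does not involve $W$. Second, once the dual objective has been maximized along the ray through $\lambda$,

$$
\|v^2-\bar u\|_{W^{1,1}}\le C\omega_n(\delta).\tag{1.2}
$$

The constant depends only on $\Omega,a_0,\eta,M$. In particular it is independent of $m$, of $a_1,\dots,a_m$, and of $K$. Noll's return formula, with the right-hand side of the normalization scaled to $1$, is the case of zero gap.

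Section 2 sets up the duality, and section 3 proves (1.1) and (1.2). Section 4 treats finite elements. Section 5 shows that neither $\omega_n$ nor the exponent $\beta$ can be improved. We write $\|\cdot\|_q$ and $\|\cdot\|_{k,q}$ for the norms of $L^q(\Omega)$ and $W^{k,q}(\Omega)$, and $B_r$ for the ball of radius $r$ about $0$. Unmarked integrals are over $\Omega$. The letters $C,c$ denote positive constants that may change from line to line.

Before turning to the proofs, we show that the line search cannot be omitted from (1.2) when $n\ge3$.

*Example 1.2* (failure of the return formula). Let $n\ge3$, $0\in\Omega$, and $a_0\equiv1$. Let $a_1,a_2,\dots$ be the nonconstant monomials, and let $K=\{A\bar u\}$ with $\bar u\equiv1/|\Omega|$. Then $\bar u$ solves (P) and $p=0$. Every polynomial $V$ gives a dual feasible triple of value $\mu(V)+\int V\bar u$, where $\mu(V)$ is the lowest Neumann eigenvalue of $-\Delta-V$.

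Take $\chi\in C_c^\infty(B_1)$ with $\chi=1$ on $B_{1/2}$, and for small $r$ set
$$
w_r(x)=\exp\big(n\log(1/r)\chi(x/r)\big),\qquad V_r=-\Delta w_r/w_r .
$$
Then $w_r$ is a ground state for $V_r$, $\mu(V_r)=0$, and
$$
\int V_r\bar u=-|\Omega|^{-1}\int|\nabla\log w_r|^2=O(r^{n-2}\log^2r)\to0 .
$$
On the other hand, $\int w_r^2\ge cr^{-n}$ and $w_r=1$ outside $B_r$. Thus $w_r^2/\int w_r^2$ tends weakly to the Dirac mass at $0$.

A simple eigenvalue and its normalized positive eigenfunction depend continuously on $V\in L^\infty$ [10]. We may therefore replace each $V_r$ by a sufficiently close polynomial. This gives dual feasible triples whose gaps tend to $0$, while $\|v^2-\bar u\|_1\to2$. Each triple uses only finitely many monomials, so for smooth $\Omega$ it is also a triple for a program meeting all the hypotheses of [14, Thm. 3.5]. $\square$

## 2. Duality and ground states.

The functional $\mathcal J$ is convex, because it is positively homogeneous and $|\nabla(\varphi_1^2+\varphi_2^2)^{1/2}|^2\le|\nabla\varphi_1|^2+|\nabla\varphi_2|^2$. We also have

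$$
\|\varphi\|_{1,2}\le C(1+\|\nabla\varphi\|_2)\qquad\text{whenever }\int a_0\varphi^2=1,\tag{2.1}
$$

with $C=C(\Omega,a_0)$. To see this, write $\varphi=\xi+w$ with $\xi$ constant and $\int w=0$, as in [14, Prop. 2.1]. Then $\xi^2|\int a_0|\le1+C|\xi|\,\|w\|_2+C\|w\|_2^2$, and Poincaré's inequality applies.

By a *ground state* with potential $W\in L^\infty$ we mean a weak solution $v\ge0$, $v\not\equiv0$, of the Neumann problem for $\Delta v+Wv=0$. The next lemma records two classical facts, Harnack's inequality and the ground state representation.

**LEMMA 2.1.** *Let $v$ be a ground state, $\ell=\log v$, and $\Lambda=1+\|W\|_\infty$. Then $\ell\in W^{1,2}\cap L^\infty$, and with $C_0=C_0(\Omega)$,*

$$
|\ell(x)-\ell(y)|\le C_0(1+\Lambda^{1/2}|x-y|),\qquad x,y\in\Omega.\tag{2.2}
$$

*For every $\varphi\in W^{1,2}$ we have $\varphi/v\in W^{1,2}$ and*

$$
D(\varphi,v):=\int\big(|\nabla\varphi|^2-W\varphi^2\big)=\int|\nabla\varphi-\varphi\nabla\ell|^2=\int v^2|\nabla(\varphi/v)|^2.\tag{2.3}
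$$

*Proof.* a) Flatten the boundary by bi-Lipschitz charts and reflect $v$ evenly. The extension solves a uniformly elliptic equation in divergence form, with a zeroth-order coefficient bounded by $C\Lambda$. By Harnack's inequality and interior continuity [7, Thms. 8.20, 8.22], $v$ is continuous and satisfies $\sup v\le C\inf v$ on each set $\{y\in\Omega:|y-x|<c\Lambda^{-1/2}\}$, $x\in\bar\Omega$. Here $c,C$ depend only on $\Omega$. (For $n=1$, add a dummy variable.) Any $x,y\in\Omega$ are joined in $\Omega$ by a path of length at most $C|x-y|$. Chaining along this path gives $v>0$ and (2.2). Thus $v$ and $1/v$ are bounded, and $\ell\in W^{1,2}$.

b) For bounded $\varphi$, testing the equation with $\varphi^2/v$ gives (2.3). For general $\varphi$, apply this to the truncations $\varphi_k=\max\{-k,\min\{\varphi,k\}\}$. It shows that $\|\varphi_k\nabla\ell\|_2$ stays bounded. Hence $\varphi\nabla\ell\in L^2$ by monotone convergence, and we may pass to the limit. $\square$

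Noll proved that $\log\bar u\in W^{1,2}$ [14, Cor. 3.2]. The source of all uniformity below is a quantitative version of this fact, valid for approximate dual solutions.

**LEMMA 2.2.** *Let $(\lambda,\mu,v)$ be feasible for* (D)*, with finite value $d=\mu+\sigma(\lambda)$. If $u$ is feasible for* (P) *and $\mathcal J(u)<\infty$, then*

$$
0\le D(\sqrt u,v)\le\mathcal J(u)-d.\tag{2.4}
$$

*If* (CQ) *holds and the gap is at most $1$, then*

$$
\|\nabla\log v\|_2\le L:=2\sqrt{(M+1)/\eta}.\tag{2.5}
$$

*Proof.* We have $\int Wu=\mu+\lambda\cdot Au\ge d$, so (2.4) follows from (2.3). If the gap is at most $1$, then $d\ge-1$. Using (2.3) and (2.4) for $\hat u$, we find
$$
\sqrt\eta\,\|\nabla\log v\|_2\le\|\sqrt{\hat u}\,\nabla\log v\|_2\le\|\nabla\sqrt{\hat u}\|_2+D(\sqrt{\hat u},v)^{1/2}\le2\sqrt{M+1}.\qquad\square
$$

For a multiplier $\lambda$ with $\sigma(\lambda)$ finite, consider the relaxation

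$$
(\mathrm P_\lambda)\qquad\text{minimize }\mathcal J(u)\quad\text{subject to}\quad\int a_0u=1,\quad\lambda\cdot Au\ge\sigma(\lambda).
$$

This is a surrogate program in the sense of [8]. It is an instance of (P) with one weight $A^t\lambda$ and a half-line as data set, and it inherits (CQ). Its dual is (D) restricted to the multipliers $t\lambda$, $t\ge0$. The following proposition is standard convex analysis.

**PROPOSITION 2.3.** *Assume* (CQ)*. Then* (P) *has a solution $\bar u$, and the value of* (D) *is $p$. Suppose in addition that $m<\infty$, and that $K$ is polyhedral or $a_0,\dots,a_m$ are linearly independent. Then* (D) *has a solution, and every solution satisfies $v^2=\bar u$.*

*Proof.* a) By (2.1), Rellich's theorem, and weak lower semicontinuity, the convex sets $S_\xi=\{u:\int a_0u=1,\ \mathcal J(u)\le\xi\}$ are compact in $L^1$. Hence $\bar u$ exists.

b) Assume the additional hypotheses. Let $\tilde Au=(\int a_0u,Au)$ and $\Phi(y)=\inf\{\mathcal J(u):\tilde Au=y\}$. The function $\Phi$ is proper and convex, and its domain lies in the subspace $Y=\tilde A(L^1)=\tilde A(C_c^\infty(\Omega))$. If $\psi\in C_c^\infty(\Omega)$ and $|\psi|\le\eta/2$, then $\hat u+\psi\ge\hat u/2\ge\eta/2$, whence $\mathcal J(\hat u+\psi)<\infty$. So $\tilde A\hat u$ is interior to $\operatorname{dom}\Phi$ relative to $Y$.

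Consequently the relative interior of $\operatorname{dom}\Phi$ meets $\{1\}\times K$. For independent weights $Y=\mathbb R^{m+1}$, and it also meets the relative interior of $\{1\}\times K$. In either case Fenchel's theorem [15, Thm. 31.1] provides $(\mu,\lambda)$ with $p=\mu+\sigma(\lambda)-\Phi^*(\mu,\lambda)$. Now
$$
\Phi^*(\mu,\lambda)=\sup_{\varphi\in W^{1,2}}\int(W\varphi^2-|\nabla\varphi|^2)\in\{0,+\infty\}.
$$
Therefore $p=\mu+\sigma(\lambda)$, and the form $\int(|\nabla\varphi|^2-W\varphi^2)$ is nonnegative. At $\sqrt{\bar u}$ it equals $p-\mu-\lambda\cdot A\bar u\le0$. Thus $\sqrt{\bar u}$ minimizes the form and satisfies its Euler equation. By (2.4), the triple $(\lambda,\mu,\sqrt{\bar u})$ solves (D). For any dual solution, (2.3) and (2.4) show that $\sqrt{\bar u}/v$ is constant, and the normalization makes this constant $1$.

c) In the general case let $\xi<p$. If $S_\xi\ne\emptyset$, the compact convex set $A(S_\xi)$ is disjoint from $K$. Strict separation gives a finitely supported $\lambda$ with $\lambda\cdot Au<\sigma(\lambda)$ on $S_\xi$. If $S_\xi=\emptyset$, take $\lambda=0$. In both cases $(\mathrm P_\lambda)$ has value at least $\xi$. Part b), applied to $(\mathrm P_\lambda)$, yields a feasible triple for (D) with that value. Together with (2.4), this shows that the value of (D) is $p$. $\square$

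Call a feasible triple $(\lambda,\mu,v)$ of finite value *radially optimal* if no feasible triple $(t\lambda,\mu',v')$ with $t\ge0$ has a larger value. For $a_0\equiv1$, finding such a triple means maximizing a concave function of one variable.

**COROLLARY 2.4.** *Assume* (CQ)*. For each feasible triple $(\lambda,\mu,v)$ of finite value, there is a radially optimal triple $(t\lambda,\mu',v')$, $t\ge0$, whose gap is no larger. Every radially optimal triple $(\lambda,\mu,v)$ satisfies $\|\nabla v\|_2^2\le p\le M$.*

*Proof.* Apply Proposition 2.3 to $(\mathrm P_\lambda)$. A solution of its dual gives the required triple. If $(\lambda,\mu,v)$ is itself radially optimal, then $v^2$ solves the relaxation $(\mathrm P_\lambda)$, so $\mathcal J(v^2)\le p$. $\square$

## 3. Exploiting the duality gap.

By (2.4) the gap controls $D(\sqrt{\bar u},v)$. We now use (2.5) to pass from $D$ to a norm. Let $X=W^{1,4/3}(\Omega)$ if $n\le2$, and $X=W^{1,2}(\Omega)$ if $n\ge3$. Since $W^{1,4/3}\subset L^4$ for $n\le2$, in all dimensions we have $W^{1,2}\subset X\subset L^2$ and

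$$
\|\varphi\psi\|_{1,1}\le C\|\varphi\|_X\|\psi\|_X.\tag{3.1}
$$

For $n\ge3$ we write $2^*=2n/(n-2)$. In the next three lemmas, $v$ is a ground state with $\|\nabla\log v\|_2\le L$, and $\ell,\Lambda$ are as in Lemma 2.1. Observe that $D(\varphi,v)$ does not change when $v$ is multiplied by a positive constant.

**LEMMA 3.1.** *There is $C=C(\Omega,L)$ such that for every $\varphi\in W^{1,2}$ some $\xi\in\mathbb R$ satisfies*
$$
\|\varphi-\xi v\|_X\le\exp(C\Lambda^\beta)\,D(\varphi,v)^{1/2}.
$$

*Proof.* Scale $v$ so that $\int\ell=0$. Then $\|\ell\|_{1,2}\le C$. Let $g=\varphi/v$, let $\xi$ be the mean of $g$, and put $w=\varphi-\xi v=v(g-\xi)$ and $D=D(\varphi,v)$.

a) Let $n\le2$. Trudinger's inequality [17], [1, Chap. 8] states that $\int\exp(c\psi^2)\le C$ whenever $\|\psi\|_{1,2}\le1$. It gives $\|v\|_{10}+\|1/v\|_{10}\le C$. By the Sobolev–Poincaré and Hölder inequalities,
$$
\|g-\xi\|_{10}\le C\|\nabla g\|_{5/3}\le C\|1/v\|_{10}\|v\nabla g\|_2\le CD^{1/2}.
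$$
Hence $\|w\|_4\le C\|v\|_{10}\|g-\xi\|_{10}\le CD^{1/2}$. Since $\nabla w=v\nabla g+w\nabla\ell$, we get
$$
\|\nabla w\|_{4/3}\le CD^{1/2}+L\|w\|_4\le CD^{1/2}.
$$

b) Let $n\ge3$ and $T=\|\ell\|_\infty$. We claim that $T\le C\Lambda^\beta$. We may suppose $T\ge8C_0$. Choose $x$ with $|\ell(x)|\ge3T/4$, and put $\rho=T/(8C_0\Lambda^{1/2})$. By (2.2), $|\ell|\ge T/2$ at all points of $\Omega$ within distance $\rho$ of $x$. These points form a set of measure at least $c\min\{1,\rho\}^n$. As $\|\ell\|_{2^*}\le C$, we obtain $T^{2^*}\min\{1,\rho\}^n\le C$. So either $T\le C$ or $T^{2^*+n}\le C\Lambda^{n/2}$. The claim follows because $2^*+n=n/(2\beta)$.

We now compare with the Neumann Laplacian, as in [11]. We have $\|\nabla g\|_2\le e^TD^{1/2}$, and so $\|w\|_2\le Ce^{2T}D^{1/2}$. By (2.3), $D(w,v)=D$. Therefore
$$
\|\nabla w\|_2^2=D+\int Ww^2\le C\Lambda e^{4T}D .
$$
Since $\log\Lambda\le C\Lambda^\beta$ and $\Lambda\ge1$, the lemma follows. $\square$

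**LEMMA 3.2.** *Given $R>0$, there is $C=C(\Omega,a_0,L,R)$ with the following property. Let $\varphi\in W^{1,2}$, $\|\varphi\|_X\le R$, and $\int a_0\varphi^2=\int a_0v^2=1$. If $\varepsilon:=\exp(C\Lambda^\beta)D(\varphi,v)^{1/2}\le1$, then*
$$
\|\varphi^2-v^2\|_{1,1}\le\varepsilon\qquad\text{and}\qquad\|v\|_X\le2R+2 .
$$

*Proof.* Let $\xi$ be as in Lemma 3.1 and let $\varepsilon_1$ be the bound given there. If $\varepsilon_1\le1$, then (3.1) gives $\|\varphi^2-\xi^2v^2\|_{1,1}\le C\varepsilon_1$. Integration against $a_0$ yields $|1-\xi^2|\le C\varepsilon_1$. When $\varepsilon_1$ is below a fixed threshold, we therefore have $|\xi|\ge1/2$, so that $\|v\|_X\le2R+2$ and $\|\varphi^2-v^2\|_{1,1}\le C\varepsilon_1$. Since $\Lambda^\beta\ge1$, enlarging the constant in the exponent accounts for both the threshold and the last factor $C$. $\square$

For $n\ge3$ the dependence on $\Lambda$ can be removed, at the price of a weaker modulus, if both functions being compared are bounded in $W^{1,2}$. The method is to discard a small set, in the spirit of the weak Poincaré inequalities of [16].

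**LEMMA 3.3.** *Let $\int a_0v^2=1$ and $0<\delta<1$. Suppose that $\int a_0\varphi_i^2=1$, $\|\varphi_i\|_{1,2}\le R$, and $D(\varphi_i,v)\le\delta$ for $i=1,2$. Then, with $C=C(\Omega,a_0,L,R)$,*
$$
\|\varphi_1^2-\varphi_2^2\|_{1,1}\le C\omega_n(\delta).
$$

*Proof.* The left-hand side is at most $CR^2$, so we may assume that $\delta$ is small. For $n\le2$, apply Lemma 3.2 to $\varphi_1$ and to $\varphi_2$. Let $n\ge3$. The normalization of $v$ is not needed in this case, and we rescale so that $\int\ell=0$. Put
$$
t=\tfrac1{12}\log(1/\delta),\qquad r=t^{-2/(n-2)} .
$$
Then $\delta^{1/2}=e^{-6t}$ and $t^{-2^*}=r^n$, and $r$ is a constant multiple of $\omega_n(\delta)$.

a) Let $g_i=\varphi_i/v$, and let $\xi_i$ be a median of $g_i$. The cutoff $\zeta=\min\{1,(2+\ell/t)_+\}$ equals $1$ where $\ell\ge-t$ and vanishes where $\ell\le-2t$. Consider the four functions
$$
F=\zeta\,\min\{1,\,e^{3t}(g_i-\xi_i)_\pm\}.
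$$
Each vanishes on at least half of $\Omega$. Since $v\ge e^{-2t}$ wherever $\zeta\neq0$, the Sobolev–Poincaré inequality and (2.3) give
$$
\|F\|_{2^*}\le C\|\nabla F\|_2\le C\big(L/t+e^{5t}\delta^{1/2}\big)\le C/t .
$$
Thus $|\{F=1\}|\le Cr^n$. Also $|\{|\ell|>t\}|\le Cr^n$, because $\|\ell\|_{2^*}\le C$. The union $S$ of these five sets satisfies

$$
|S|\le Cr^n,\qquad |\ell|\le t\ \text{ and }\ |g_i-\xi_i|\le e^{-3t}\ \text{ on }\Omega\setminus S.\tag{3.2}
$$

b) By Chebyshev's inequality, $v\ge c$ on at least half of $\Omega$. For small $\delta$ it follows from (3.2) that $|\varphi_i|\ge c(|\xi_i|-1)$ on a set of measure at least $|\Omega|/4$. Hence $|\xi_i|\le C$, and (3.2) gives $|g_i^2-\xi_i^2|v^2\le Ce^{-t}$ outside $S$. Write $[w]_E=\int_E(|w|+|\nabla w|)$. From
$$
\nabla(\varphi_i^2-\xi_i^2v^2)=2\varphi_i\,v\nabla g_i+2(g_i^2-\xi_i^2)v^2\nabla\ell
$$
we obtain $[\varphi_i^2-\xi_i^2v^2]_{\Omega\setminus S}\le C(\delta^{1/2}+e^{-t})\le Cr$. After relabeling, $\xi_1^2=\theta\xi_2^2$ for some $\theta\in[0,1]$. Then
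$$
[\varphi_1^2-\theta\varphi_2^2]_{\Omega\setminus S}\le Cr .
$$

c) On $S$ we have $\|\varphi_i\|_{L^2(S)}\le|S|^{1/n}\|\varphi_i\|_{2^*}\le Cr$. The Cauchy–Schwarz inequality gives $[\varphi_i^2]_S\le Cr$. Altogether, $\|\varphi_1^2-\theta\varphi_2^2\|_{1,1}\le Cr$. Integrating against $a_0$, we find $1-\theta\le Cr$, and the lemma follows. $\square$

These estimates combine to give the main result.

**THEOREM 3.4.** *Let $\Omega$ be a bounded connected Lipschitz domain, let $m\le\infty$ and $a_k\in L^\infty(\Omega)$ with $\int a_0\ne0$, and let $K$ be closed and convex. Assume* (CQ)*. Then* (P) *has a unique solution $\bar u$, and* (P) *and* (D) *have the same value. There is a constant $C$, depending only on $\Omega,a_0,\eta,M$, such that the following hold for $0<\delta<1$.*

1. *If $(\lambda,\mu,v)$ is feasible for* (D) *with gap at most $\delta$, then*
$$
\|v^2-\bar u\|_{1,1}\le\exp\big(C(1+\|W\|_\infty)^\beta\big)\,\delta^{1/2},
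$$
*provided the right-hand side is at most $1$. For $n\le2$ the right-hand side is $e^C\delta^{1/2}$.*

2. *Every such triple can be replaced by a radially optimal one with gap at most $\delta$, whose multiplier is a nonnegative multiple of $\lambda$. Every radially optimal triple with gap at most $\delta$ satisfies*
$$
\|v^2-\bar u\|_{1,1}\le C\omega_n(\delta).
$$

3. *If $u$ is feasible for* (P) *and $\mathcal J(u)\le p+\delta$, then $\|u-\bar u\|_{1,1}\le C\omega_n(\delta)$.*

*Proof.* Existence and the equality of values are in Proposition 2.3. Let $\bar u$ be any solution. By (2.1) there is $R=R(\Omega,a_0,M)$ bounding both $\|\varphi\|_{1,2}$ and $\|\varphi\|_X$ whenever $\int a_0\varphi^2=1$ and $\|\nabla\varphi\|_2^2\le M+1$.

A triple with gap at most $\delta$ satisfies (2.5) and $D(\sqrt{\bar u},v)\le\delta$, by Lemma 2.2. Item 1 is therefore Lemma 3.2 with $\varphi=\sqrt{\bar u}$.

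The first assertion of item 2 is in Corollary 2.4, which also gives $\|v\|_{1,2}\le R$ for a radially optimal triple. As $D(v,v)=0$, Lemma 3.3 applies with $\varphi_1=v$ and $\varphi_2=\sqrt{\bar u}$.

For item 3, let $0<\delta'<1-\delta$ and choose a triple with gap at most $\delta'$. By (2.4), Lemma 3.3 applies to $\sqrt u$ and $\sqrt{\bar u}$ with $\delta+\delta'$ in place of $\delta$. Now let $\delta'\to0$. Finally, item 3 with $\delta\to0$ gives uniqueness. $\square$

*Remarks.* 1) For $n\le2$ we get $v_j^2\to\bar u$ in $W^{1,1}$ along every maximizing sequence of (D), even if $m=\infty$ and (D) has no solution. By Example 1.2 this is false for every $n\ge3$. Item 2 restores it after a line search.

2) The bounds can be used without knowing $p$. For any feasible $u$, the gap is at most $\mathcal J(u)-\mu-\sigma(\lambda)$.

3) Feasibility alone cannot replace (CQ). Let $\Omega=(-2,2)$, $a_0\equiv1$, $a_1=1_{(-1,1)}$, and $K=\{0\}$. Then $2\sin^2(\pi(x-1)/2)\,1_{(1,2)}$ and its mirror image both solve (P).

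## 4. Finite element approximation.

In this section $a_0\equiv1$, $m<\infty$, and $s\ge1$ is an integer. The weights $a_0,\dots,a_m$ are linearly independent and belong to $W^{s-1,\infty}(\Omega)$. The domain is of class $C^{s,1}$; for $s=1$ it may instead be convex. We use finite-dimensional spaces $V_h\subset W^{1,2}$ that contain the constants and have the usual approximation property of elements of degree $s$:

$$
\inf_{w_h\in V_h}\big(\|w-w_h\|_2+h\|\nabla(w-w_h)\|_2\big)\le Ch^{s+1}\|w\|_{s+1,2}.\tag{4.1}
$$

Let $\mu(\lambda)$ and $\mu_h(\lambda)$ be the minima of $\int(|\nabla\varphi|^2-(A^t\lambda)\varphi^2)$, subject to $\|\varphi\|_2=1$, over $W^{1,2}$ and over $V_h$, respectively. A minimizer in $V_h$ is called a *discrete ground state*. Program (D) maximizes $f=\mu+\sigma$, and the scheme of [14] maximizes $f_h=\mu_h+\sigma$. Both functions are concave and upper semicontinuous. Put $N(\lambda)=1+\|A^t\lambda\|_{s-1,\infty}$. We need the classical eigenvalue error estimate with its dependence on $\lambda$ made explicit.

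**LEMMA 4.1.** *There is $\gamma>0$, depending only on $\Omega$, $s$, and the constant in* (4.1)*, such that for all $\lambda$ and $h$,*
$$
0\le f_h(\lambda)-f(\lambda)\le\rho_h(\lambda):=\gamma h^{2s}N(\lambda)^{s+1},
$$
*the difference being read as $\mu_h(\lambda)-\mu(\lambda)$.*

*Proof.* Write $N=N(\lambda)$. Since $V_h$ contains the constants, $-N\le\mu(\lambda)\le\mu_h(\lambda)\le N$. Let $v$ be the normalized ground state, with potential $W=\mu(\lambda)+A^t\lambda$. Regularity for the Neumann problem [9, Chaps. 2, 3] gives
$$
\|v\|_{j+2,2}\le C\|v-\Delta v\|_{j,2}\le CN\|v\|_{j,2},\qquad 0\le j\le s-1 .
$$
Starting from $\|v\|_2=1$ and $\|v\|_{1,2}\le CN^{1/2}$, we get $\|v\|_{s+1,2}\le CN^{(s+1)/2}$. By (4.1) there is $w_h\in V_h$ such that $z=v-w_h$ satisfies $\|z\|_2+h\|\nabla z\|_2\le C(h^2N)^{(s+1)/2}$.

If $h^2N\le c$ with $c$ small, then $\|w_h\|_2\ge1/2$, and by (2.3),
$$
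\mu_h(\lambda)-\mu(\lambda)\le4D(w_h,v)=4D(z,v)\le4\|\nabla z\|_2^2+8N\|z\|_2^2\le Ch^{2s}N^{s+1}.
$$
Otherwise $\mu_h(\lambda)-\mu(\lambda)\le2N\le2c^{-s}h^{2s}N^{s+1}$. $\square$

With many equality constraints, $f_h$ may be unbounded above. This happens whenever the data vector lies outside the convex hull of $\{Aw^2:w\in V_h,\ \|w\|_2=1\}$. We therefore treat a penalized scheme along with the original one.

**THEOREM 4.2.** *Assume* (CQ) *and the hypotheses of this section. Let $\Gamma\ge1$, and consider either of the following cases.*

(i) *$N\le\Gamma$ on $\{f\ge p-1\}$, and $F_h=f_h$.*

(ii) *$N(\bar\lambda)\le\Gamma$ for some maximizer $\bar\lambda$ of $f$, and $F_h=f_h-2\rho_h$.*

*There is $C=C(\Omega,\eta,M,s,\gamma)$ such that, whenever*
$$
\varepsilon_h:=\exp(C\Gamma^\beta)\,\Gamma^{(s+1)/2}h^s\le1,
$$
*the function $F_h$ has a maximizer. For every maximizer $\lambda^h$ and every discrete ground state $v^h$ at $\lambda^h$,*
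$$
\|(v^h)^2-\bar u\|_{1,1}\le\varepsilon_h .
$$

*Proof.* Put $\delta=2\gamma h^{2s}\Gamma^{s+1}$. Taking $C$ large, we may assume $\delta<1$. We first show that maximizers exist and satisfy

$$
p-f(\lambda^h)\le\delta,\qquad\rho_h(\lambda^h)\le\delta.\tag{4.2}
$$

a) In case (i), let $\bar\lambda$ maximize $f$ (Proposition 2.3), so that $f_h(\bar\lambda)\ge p$. Suppose some $\lambda$ has $f_h(\lambda)\ge p$ and $f(\lambda)<p-1$. On the segment $[\bar\lambda,\lambda]$ the function $f$ is finite and continuous, so it takes the value $p-1$ at some $\lambda'$. Concavity gives $f_h(\lambda')\ge p$. Then $1\le\rho_h(\lambda')\le\delta$, a contradiction. Hence $N\le\Gamma$ on the nonempty closed set $\{f_h\ge p\}$, which is therefore compact. Existence and (4.2) follow from this and Lemma 4.1.

b) In case (ii), $F_h\le f-\rho_h\le p-\rho_h$, so $F_h$ attains its maximum. Moreover,
$$
f(\lambda^h)-\rho_h(\lambda^h)\ge F_h(\lambda^h)\ge F_h(\bar\lambda)\ge p-\delta,
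$$
which gives (4.2).

c) By (4.2), $N(\lambda^h)\le2\Gamma$. Let $v$ be the exact normalized ground state at $\lambda^h$. It has $\Lambda\le4\Gamma$ and satisfies (2.5). Furthermore,
$$
D(\sqrt{\bar u},v)\le\delta,\qquad D(v^h,v)=\mu_h(\lambda^h)-\mu(\lambda^h)\le\delta .
$$
Put $\varepsilon=\exp(C'\Gamma^\beta)\delta^{1/2}$, with $C'$ large enough for the three applications that follow. Choose $C$ so that $2\varepsilon\le\varepsilon_h$. Lemma 3.2 gives $\|v^2-\bar u\|_{1,1}\le\varepsilon$ and a bound on $\|v\|_X$ in terms of $\Omega$ and $M$. Lemma 3.1 gives $\xi$ with $\|v^h-\xi v\|_X\le1$. Since $\|v^h\|_2=\|v\|_2=1$, both $|\xi|$ and $\|v^h\|_X$ are then bounded in terms of $\Omega$ and $M$. Lemma 3.2 now applies to $v^h$ and yields $\|(v^h)^2-v^2\|_{1,1}\le\varepsilon$. $\square$

For noisy data, $\Gamma$ can be read off from the model.

**COROLLARY 4.3.** *Under the hypotheses of this section, let $K=\{y:|y-b|\le\epsilon\}$ be a Euclidean ball, and let $\|a_k\|_{s-1,\infty}\le Q$ for $k\ge1$. Suppose that* (CQ) *holds with $|A\hat u-b|\le\epsilon-\theta\sqrt m$ for some $\theta>0$. Then case* (i) *of Theorem* 4.2 *applies with $\Gamma=1+(M+1)Q/\theta$. In particular, the unpenalized scheme has error at most $Ch^s$ for $h\le h_0$, with $C$ and $h_0$ independent of $m$.*

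*Proof.* Here $\sigma(\lambda)=\lambda\cdot b-\epsilon|\lambda|$, and $\mu(\lambda)\le M-\lambda\cdot A\hat u$. So $f(\lambda)\le M-\theta\sqrt m\,|\lambda|$. On $\{f\ge p-1\}$ this gives $\|A^t\lambda\|_{s-1,\infty}\le Q\sqrt m\,|\lambda|\le(M+1)Q/\theta$. $\square$

*Remarks.* 1) The margin $\theta\sqrt m$ is a fixed margin per measurement, and it has the same scaling as the tolerance proposed in [14, Example 1.2]. On a rectangle with linear elements the bound is $C(1+Q/\theta)h$. Discontinuous masks are admitted, and no relation between $h$ and the number of pixels is needed.

2) For any fixed program as in Theorem 4.2, case (i) holds with some $\Gamma$, so the rate of [14, Thm. 4.2] is recovered. Indeed, $f(\lambda)\le\mathcal J(\hat u+\psi)-\lambda\cdot A\psi$ for small $\psi\in C_c^\infty(\Omega)$ with $\int\psi=0$. By linear independence, $A\psi$ can be made a small positive or negative multiple of any coordinate vector. Hence $\{f\ge p-1\}$ is bounded.

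3) The discrete eigenvalue is not assumed simple, nor $v^h$ positive. We do not claim that the dependence on $\Gamma$ in Theorem 4.2 is optimal.

## 5. Sharpness.

We finally show that the orders in Theorem 3.4 are the correct ones. For $n\ge3$ the example has two narrow peaks, each surrounded by a shell on which the density is exponentially small. Moving mass between the peaks costs almost no Fisher information.

**THEOREM 5.1.** *Let $\Omega$ be any bounded connected Lipschitz domain, and let $a_0\equiv1$, $0<\eta<1/|\Omega|$, and $M>0$. There are $c,C>0$ such that for every sufficiently small $\delta$ the following holds. Some program* (P)*, with two equality constraints and weights $a_1,a_2\in C_c^\infty(\Omega)$, satisfies* (CQ) *and has a radially optimal triple with gap at most $\delta$ for which*
$$
\|v^2-\bar u\|_{1,1}\ge c\,\omega_n(\delta).
$$
*If $n\ge3$, this triple also satisfies $(1+\|W\|_\infty)^\beta\le C\log(1/\delta)$.*

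*Proof.* a) Assume $0\in\Omega$. Fix a nonzero $\psi\in C_c^\infty(\Omega\setminus\{0\})$ with $\int\psi=0$, so small that $\tilde u=|\Omega|^{-1}+\psi$ has $\tilde u\ge\eta$ and $\mathcal J(\tilde u)\le M$. Fix $r_0\le1$ with $\bar B_{r_0}\subset\Omega\setminus\operatorname{supp}\psi$.

Choose $\chi,\zeta\in C_c^\infty(B_1)$ with values in $[-1,1]$, $\chi$ even and $\zeta$ odd, such that $\chi=\zeta=1$ on some ball $B'$ and $\chi=-1$ on $\operatorname{supp}\nabla\zeta$. Such functions are obtained from radial profiles around a point $x_1$ with $|x_1|=1/2$, by even and odd extension.

Let $G:\mathbb R\to(0,\infty)$ be the inverse of $z\mapsto z+\log z-1$. Then $G(0)=1$, and $G'$, $(\log G)'$, $(\log G)''$ are bounded by $1$ in absolute value. For $t\ge0$,
$$
1+t/2\le G(t)\le1+t,\qquad G(-t)\le e^{1-t}.
$$

Let $0<\alpha\le\kappa\le1$ be constants to be chosen below. Set
$$
\begin{array}{llll}
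t=0,&\tau=\alpha\delta^{1/2},&r=r_0&\text{if }n\le2,\\
t=\log(1/\delta),&\tau=1,&r=(\alpha/t)^{2/(n-2)}&\text{if }n\ge3 .
\end{array}
$$
For small $\delta$ we have $r\le r_0$ and $(t+\tau)^2r^{n-2}\le C\alpha^2$. Define
$$
w_\pm(x)=G\big(t\chi(x/r)\big)\exp\big(\kappa\psi(x)\pm\tau\zeta(x/r)\big).
$$
These functions agree outside $B_r$, and $w_-(x)=w_+(-x)$ on $B_r$. Their common $L^2$ norm $Z$ lies between two positive constants. On $B_r$ we have $|\nabla w_\pm|+|\nabla\log w_\pm|\le C(t+\tau)/r$. Hence, with $C$ independent of $\alpha,\kappa,\delta$,

$$
\|\nabla w_\pm\|_2^2+\|\nabla\log w_\pm\|_2^2\le C\kappa^2.\tag{5.1}
$$

b) Put $v_\pm=w_\pm/Z$ and
$$
a_\pm=-\Delta w_\pm/w_\pm=-\Delta\log w_\pm-|\nabla\log w_\pm|^2\in C_c^\infty(\Omega).
$$
The number $b=\|\nabla v_\pm\|_2^2=\int a_\pm v_\pm^2$ is the same for both signs, and $b\le C\kappa^2$. Our program has the constraints $\int a_+u=\int a_-u=b$. The two integrals coincide whenever $u$ is even on $B_r$. By (5.1),
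$$
\int a_\pm\tilde u=\kappa\|\nabla\psi\|_2^2-\int|\nabla\log w_\pm|^2\tilde u\ge\kappa\|\nabla\psi\|_2^2-C\kappa^2 .
$$
Fix $\kappa$ so small that $\int a_\pm\tilde u\ge b+c_0$, where $c_0=\kappa\|\nabla\psi\|_2^2/2$. Since $\int a_\pm\le0\le b$, some convex combination of $\tilde u$ and $|\Omega|^{-1}$ is feasible. This gives (CQ).

The triples $((1,0),0,v_+)$ and $((0,1),0,v_-)$ are dual feasible with value $b$. They are radially optimal, because $v_\pm^2$ is feasible for the corresponding program $(\mathrm P_\lambda)$ and $\mathcal J(v_\pm^2)=b$.

c) We estimate their gap. Since $\chi=-1$ on $\operatorname{supp}\nabla\zeta$,
$$
D_0:=D(v_-,v_+)=\int v_-^2\,|\nabla\log(v_-/v_+)|^2\le C\tau^2r^{n-2}e^{-2t}.
$$
The density $u_0=(v_+^2+v_-^2)/2$ is even on $B_r$ and has $\mathcal J(u_0)\le b$. By (2.3), $\int a_+v_-^2=b-D_0$, so $\int a_\pm u_0=b-D_0/2$. Thus $(1-\theta)u_0+\theta\tilde u$ is feasible for some $\theta\in[0,1]$ with $\theta\le D_0/(2c_0)$. It follows that
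$$
p-b\le MD_0/(2c_0).
$$
This is at most $C\alpha^2\delta$ if $n\le2$, and at most $C\delta^2$ if $n\ge3$. Once $\alpha$ is fixed sufficiently small, the gap is at most $\delta$ for all small $\delta$.

d) The function $v_+^2-v_-^2$ is supported in $B_r$. On $rB'$ it equals $2Z^{-2}G(t)^2\sinh2\tau$. Poincaré's inequality on $B_r$ gives
$$
\|\nabla(v_+^2-v_-^2)\|_1\ge\frac cr\,\|v_+^2-v_-^2\|_1\ge c\,\tau(1+t)^2r^{n-1}\ge c\,\omega_n(\delta).
$$
For $n\ge3$ the last step uses $t^2r^{n-2}=\alpha^2$. By the triangle inequality, one of $v_\pm^2$ is at distance at least $c\,\omega_n(\delta)/2$ from $\bar u$. Finally, for $n\ge3$ we have $1+\|a_\pm\|_\infty\le Ct^2r^{-2}\le Ct^{1/\beta}$. $\square$

*Remarks.* 1) Theorem 5.1 shows that item 2 of Theorem 3.4 is sharp in every dimension, and that item 1 is sharp for $n\le2$. For $n\ge3$, item 1 with a smaller exponent than $\beta$ would bound the error in these examples by $\delta^{1/2-o(1)}$, which is impossible.

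2) Suppose that $v=v_+$ in the conclusion, and delete the second constraint. The new program still satisfies (CQ), and its solution is $v_+^2$. The former solution $\bar u$ is feasible for it and optimal to within $\delta$. Hence item 3 of Theorem 3.4 is sharp as well.

3) The two programs in Remark 2 have dual triples with the same $A^t\lambda$, $\mu$, $v$, and objective value, and both gaps are at most $\delta$. Their solutions are at least $c\,\omega_n(\delta)$ apart. No return formula based only on these four quantities can therefore have a uniform error of smaller order than $\omega_n(\delta)$.

## REFERENCES

[1] R. A. Adams, *Sobolev Spaces*, Academic Press, New York, 1975.

[2] P.-C. Aubin-Frankowski and Y. de Castro, *Fenchel–Young duality gaps: Certified early stopping for regularized inverse problems*, preprint, arXiv:2609.17629, 2026.

[3] J. M. Borwein, A. S. Lewis, M. N. Limber, and D. Noll, *Maximum entropy reconstruction using derivative information, part 2: Computational results*, Numer. Math., 69 (1995), pp. 243–256.

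[4] J. M. Borwein, A. S. Lewis, and D. Noll, *Maximum entropy reconstruction using derivative information, part 1: Fisher information and convex duality*, Math. Oper. Res., 21 (1996), pp. 442–468.

[5] V. Ehrlacher and L. Nenna, *A sparse approximation of the Lieb functional with moment constraints*, arXiv:2306.00806, 2023.

[6] L. Garrigue, *Building Kohn–Sham potentials for ground and excited states*, arXiv:2101.01127, 2021.

[7] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer-Verlag, Berlin, 1983.

[8] H. J. Greenberg and W. P. Pierskalla, *Surrogate mathematical programming*, Oper. Res., 18 (1970), pp. 924–939.

[9] P. Grisvard, *Elliptic Problems in Nonsmooth Domains*, Pitman, Boston, 1985.

[10] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed., Springer-Verlag, New York, 1984.

[11] W. Kirsch and B. Simon, *Comparison theorems for the gap of Schrödinger operators*, J. Funct. Anal., 75 (1987), pp. 396–410.

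[12] F. Koehler, A. Heckett, and A. Risteski, *Statistical efficiency of score matching: The view from isoperimetry*, arXiv:2210.00726, 2022.

[13] E. H. Lieb, *Density functionals for Coulomb systems*, Internat. J. Quantum Chem., 24 (1983), pp. 243–277.

[14] D. Noll, *Reconstruction with noisy data: An approach via eigenvalue optimization*, SIAM J. Optim., 8 (1998), pp. 82–104.

[15] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, NJ, 1970.

[16] M. Röckner and F.-Y. Wang, *Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups*, J. Funct. Anal., 185 (2001), pp. 564–603.

[17] N. S. Trudinger, *On imbeddings into Orlicz spaces and some applications*, J. Math. Mech., 17 (1967), pp. 473–483.
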